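# Extrapolated Continuation of Nesterov's Smoothing: Linear and Superlinear Rates for Regression with Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured penalties such as total variation (TV) and the overlapping group Lasso make predictive models of brain images easier to interpret, at the price of a harder optimization problem. The objective combines a smooth convex loss, a convex penalty with an available proximal operator, and a sum of Euclidean norms. The continuation solver CONESTA of Hadj-Selem et al. reaches precision $\varepsilon$ in $C/\varepsilon$ iterations when the minimizer is unique. Later methods improve the exponent under growth conditions, and converge linearly under regularity conditions that can already fail in three variables. We show that none of these conditions is needed when the loss and the penalty are subanalytic, as the least-squares, logistic and elastic-net terms are. We prove three main results. First, one slow pass through the smoothing parameters, followed by a prescribed linear combination of the iterates, reaches precision $\varepsilon$ in $C\log(1/\varepsilon)$ proximal gradient iterations. Second, adding finite-difference Newton corrections lowers the count to $C\log\log(1/\varepsilon)$. Third, no deterministic method improves this last order. A duality gap certifies the precision at the same rates. As for CONESTA, the constant $C$ depends on the problem.

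## I. Introduction

A linear model fitted to brain images has one weight per voxel and far more weights than subjects. Penalties that encode spatial structure lead to weight maps made of a few coherent regions. Hadj-Selem et al. [1] studied the resulting problem of minimizing

$$
f(\beta)=g(\beta)+h(\beta)+s(\beta),\qquad s(\beta)=\sum_{G\in\mathcal G}\|A_G\beta\|,\qquad \beta\in\mathbb R^P. \tag{1}
$$

Here $g$ is a smooth convex loss, possibly with a ridge term, and $h$ is a convex penalty such as the $\ell_1$ norm. The linear operators $A_G$ describe possibly overlapping groups. We have absorbed the penalty weights into $h$ and $A_G$.

Their solver, CONESTA, applies FISTA [3] to a sequence of Nesterov smoothings [2] of $s$. Their main theorem [1, Theorem 3] states that $C/\varepsilon$ iterations give precision $\varepsilon$ if the minimizer is unique. The best results that we know for such problems fall into four groups.

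(i) *Worst-case bounds.* The order $1/\varepsilon$ is optimal for first-order methods when the instance, and its dimension, may change with $\varepsilon$ [4]. Faster rates must use properties of the instance.

(ii) *Growth conditions.* Strong convexity gives $O(\varepsilon^{-1/2})$ [5]. Under an error bound $\operatorname{dist}(\beta,\arg\min f)\le c\,(f(\beta)-\min f)^{\chi}$, homotopy smoothing needs $\tilde O(\varepsilon^{-(1-\chi)})$ iterations [6]; see [7] for parameter-free restarts. This is a linear rate only for $\chi=1$.

(iii) *Regularity conditions.* Splitting methods converge linearly under metric subregularity, a quadratic error bound on a smoothed gap, or nondegeneracy conditions such as strict complementarity [8]–[12]. Nearly linear local rates are known under quadratic growth with additional structure [13], and for smooth functions with fourth-order growth [14]. Superlinear rates of proximal Newton methods also rest on error bounds [15].

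(iv) *Extrapolation.* The closest work is that of Bach [16], who applies Richardson extrapolation to Nesterov's smoothing and obtains complexities approaching $O(\varepsilon^{-1/2})$. He assumes a polyhedral penalty, a positive definite Hessian, strict complementarity and a rank condition.

Cutting-plane and interior-point methods have logarithmic complexity, but they need, respectively, quadratic memory and an explicit barrier. Recursive cutting planes work in linear memory, with a bound of the form $(C\log(1/\varepsilon))^P$ [17].

We propose CONEXTRA (**CO**ntinuation of **NE**sterov's smoothing with e**XTRA**polation). It accesses the problem through the same operations as CONESTA, and it treats the smoothed solutions as samples of an analytic curve that ends at a minimizer.

Our first contribution is a linear rate on every subanalytic instance of (1) that has a minimizer. We assume no uniqueness, strong convexity, growth exponent or strict complementarity. The underlying routine has prescribed coefficients, stores a fixed number of vectors, and keeps the smoothing parameter above a level that does not depend on $\varepsilon$.

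Our second contribution is a variant that needs $C\log\log(1/\varepsilon)$ iterations on the same class, together with a matching lower bound.

Our third contribution is to extend both rates to every subanalytic nonexpansive map with a fixed point.

Several ingredients are borrowed. The anchored path and iteration are those of Browder [18] and Halpern [19]. Puiseux expansions of solution paths appear in stochastic games [20] and semidefinite programming [21]. They have been used for extrapolation in homotopy endgames [22] and in interior-point methods for degenerate complementarity problems [23], which are the models for our second routine. Lemma 1 adapts Neishtadt's technique of iterated Cauchy estimates [24]. The lower bound follows a classical idea from root finding [25]. The step that we believe to be new is to describe iterates by *moving the anchor* of the path. This gives analytic control of an iteration whose proximal and projection steps are not smooth.

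### A. Setting and assumptions

Throughout, $g$ is convex with an $L$-Lipschitz gradient, $L>0$. The function $h$ is proper, closed and convex, and $f$ attains its minimum $f^*$. Norms are Euclidean, or Hermitian on complex vectors.

Let $A$ stack the $A_G$, and let $K$ be the product of the corresponding unit balls. Then $s(\beta)=\max_{\alpha\in K}\langle\alpha,A\beta\rangle$. For TV, $A_G\beta$ is the weighted discrete gradient at one voxel. We call $(\beta^*,\alpha^*)\in\mathbb R^P\times K$ an *optimal pair* if

$$
0\in\nabla g(\beta^*)+\partial h(\beta^*)+A^\top\alpha^*,\qquad \langle\alpha^*,A\beta^*\rangle=s(\beta^*). \tag{2}
$$

In that case $\beta^*$ minimizes $f$.

A function is *subanalytic* if its graph is locally the projection of a bounded set described by finitely many real-analytic equations and inequalities. Real-analytic and semialgebraic functions are subanalytic. Examples are the least-squares, logistic, Huber and squared hinge losses, with or without a ridge term, the $\ell_1$ and nuclear norms, and indicators of polyhedra and of the semidefinite cone.

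An *iteration* consists of one evaluation of $\nabla g$, one proximal step for $h$, one projection onto $K$, and one product with each of $A$ and $A^\top$. Arithmetic is exact.

## II. Nesterov's smoothing and its solution path

For $\mu>0$, put

$$
s_\mu(\beta)=\max_{\alpha\in K}\Big\{\langle\alpha,A\beta\rangle-\frac\mu2\|\alpha\|^2\Big\},\qquad \alpha_\mu(\beta)=\operatorname{proj}_K(A\beta/\mu),
$$

and $f_\mu=g+h+s_\mu$. By [2], $s_\mu$ is convex, its gradient $A^\top\alpha_\mu$ is $(\|A\|^2/\mu)$-Lipschitz, and

$$
s_\mu\le s\le s_\mu+\mu M,\qquad M=|\mathcal G|/2. \tag{3}
$$

A single parameter $\theta\in(0,1/4]$ will control the smoothing, the step size and a pull towards a fixed vector. Set

$$
\ell=L+\|A\|^2,\qquad \mu=\sqrt\theta,\qquad \tau=\mu/\ell .
$$

The proximal gradient step for $f_\mu$ is

$$
T_\theta(\beta)=\operatorname{prox}_{\tau h}\big(\beta-\tau\nabla g(\beta)-\tau A^\top\alpha_\mu(\beta)\big).
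$$

It is nonexpansive because $\tau\le(L+\|A\|^2/\mu)^{-1}$. Hence, for every *anchor* $z\in\mathbb R^P$, the equation

$$
b=\theta z+(1-\theta)T_\theta(b) \tag{4}
$$

has a unique solution $b(z,\theta)$. Its dual companion is $\alpha(z,\theta)=\alpha_\mu(b(z,\theta))$.

**Definition.** Let $q\ge1$ be an integer, $0<\rho\le1/8$ and $0<r\le D$. An anchor $z$ is *regular with constants* $(q,r,\rho,D)$ if there are holomorphic maps $B$ and $\Lambda$ on a neighborhood of

$$
\Omega=\{(\zeta,t)\in\mathbb C^P\times\mathbb C:\ \|\zeta-z\|\le2r,\ |t|\le2\rho\}
$$

such that $\|B-z\|\le D$ and $\|\Lambda\|\le D$ on $\Omega$, and

$$
B(\zeta,t)=b(\zeta,t^q),\qquad \Lambda(\zeta,t)=\alpha(\zeta,t^q)
$$

at all real points of $\Omega$ with $t>0$.

**Theorem 1 (Regularity of the path).** *If $g$ and $h$ are subanalytic, the regular anchors form an open set whose complement has measure zero. For each regular anchor $z$, the endpoint*

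$$
(\beta^*,\alpha^*)=\big(B(z,0),\Lambda(z,0)\big) \tag{5}
$$

*is an optimal pair.*

The proof is in Appendix A. Only the anchor, which the solver chooses, has to be generic. The data are not perturbed and may be arbitrarily degenerate.

## III. The CONEXTRA algorithm

We first turn an approximate optimal pair into a certified solution. We then give two routines that approximate the pair (5), and an outer loop that searches for their parameters.

### A. Duality gap

An extrapolated pair $(\hat\beta,\hat\alpha)$ need not lie in $\operatorname{dom}h\times K$. We therefore apply the *finishing step*

$$
\bar\alpha=\operatorname{proj}_K(\hat\alpha),\qquad
\bar\beta=\operatorname{prox}_{h/L}\Big(\hat\beta-\tfrac1L\big(\nabla g(\hat\beta)+A^\top\bar\alpha\big)\Big), \tag{6}
$$

and compute the residuals

$$
\xi=L(\hat\beta-\bar\beta)+\nabla g(\bar\beta)-\nabla g(\hat\beta),\qquad
\delta=s(\bar\beta)-\langle\bar\alpha,A\bar\beta\rangle .
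$$

We count this as two iterations. A gap is available in either of two situations:

$$
\mathrm{Gap}=\begin{cases}
\delta+\|\xi\|^2/(2\lambda)&\text{if $g$ is $\lambda$-strongly convex, }\lambda>0,\\[2pt]
\delta+\|\xi\|\,(\|\bar\beta\|+R)&\text{if some minimizer has norm at most a known }R.
\end{cases}
$$

The first covers the ridge term used in [1]. The second covers a nonnegative loss with $h=\kappa\|\cdot\|_1$, $\kappa>0$, for which $R=f(0)/\kappa$ is valid. Our rates for $f$ hold even when neither situation applies.

**Theorem 2 (Gap and finishing step).** *Whenever the gap is available, $f(\bar\beta)-f^*\le\mathrm{Gap}$. For every optimal pair there is a constant $C$ such that, if*

$$
d=\|\hat\beta-\beta^*\|+\|\hat\alpha-\alpha^*\|\le1,
$$

*then $\|\bar\beta-\beta^*\|$, $f(\bar\beta)-f^*$ and the gap are at most $Cd$.*

The proof is in Appendix B.

### B. Decreasing the smoothing parameter slowly

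One could solve $n+1$ smoothed problems to $O(n)$ digits each and extrapolate to $t=0$. That would cost of order $n^2$ iterations. Algorithm 1 instead takes a single step for each value of the smoothing parameter.

> **Algorithm 1: SWEEP$(z,q,a,n)$**, for positive integers $q,a,n$ with $a\ge40q$
>
> 1. Set $\beta^{a^2n}=z$, and write $\theta_k=an/k$.
> 2. For $k=a^2n,\dots,4a^2n-1$, set
> $$\beta^{k+1}=\theta_kz+(1-\theta_k)T_{\theta_k}(\beta^k).$$
> 3. For $j=0,\dots,n$, let
> $$k_j=2a^2(n+j),\qquad w_j=\prod_{\substack{0\le i\le n\\ i\ne j}}\Big(1-\Big(\frac{n+i}{n+j}\Big)^{1/q}\Big)^{-1}.$$
> 4. Return $\hat\beta=\sum_jw_j\beta^{k_j}$ and $\hat\alpha=\sum_jw_j\,\alpha_{\sqrt{\theta_{k_j}}}(\beta^{k_j})$.

The sums can be accumulated during the loop. The weights do not depend on the data and take $O(n^2)$ scalar operations.

**Theorem 3 (Linear rate).** *Let $z$ be regular with constants $(q,r,\rho,D)$, and let*

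$$
a\ge\max\Big\{40q,\ (3/\rho)^q,\ 16\,\frac Dr\,\lceil\log_2(88q)\rceil\Big\}.
$$

*For every $n\ge1$, SWEEP uses $3a^2n$ iterations, and its output satisfies*

$$
\|\hat\beta-\beta^*\|\le D\,2^{-n},\qquad \|\hat\alpha-\alpha^*\|\le\big(1+\sqrt a\,\|A\|\big)D\,2^{-n},
$$

*where $(\beta^*,\alpha^*)$ is the pair (5).*

The proof is in Appendix C. The iterates lag behind the path by far more than $2^{-n}$, so the lag cannot be treated as noise. We show that they are exponentially close to a different analytic curve with the same endpoint.

The dimension enters the bound only through the constants of the path. The routine also tolerates inexact steps. An error of size $\eta$ in each step changes each iterate by at most $4a\eta$, because $\theta_k\ge1/(4a)$. By (14) below, it changes $\hat\beta$ by at most $4a(11q)^n\eta$. Steps accurate to a constant multiple of the requested number of digits therefore suffice.

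### C. Decreasing the smoothing parameter quickly

Equation (4) can be written $F_\theta(b)=z$, where

$$
F_\theta(x)=\frac{x-(1-\theta)T_\theta(x)}{\theta}.
$$

One evaluation of $F_\theta$ is one iteration. Given $\sigma>0$, let $J$ be the matrix with columns $\big(F_\theta(x+\sigma u_l)-F_\theta(x)\big)/\sigma$, where $u_1,\dots,u_P$ are the coordinate vectors. With $J^+$ its pseudo-inverse, define

$$
\operatorname{Newton}(x,\theta,\sigma)=x-J^+\big(F_\theta(x)-z\big).
$$

This costs $c_P=P+1$ iterations if $J$ is stored. In linear memory it costs at most $c_P=2P^2+P+1$: run at most $P$ conjugate gradient steps on the normal equations, regenerating the columns for each product.

> **Algorithm 2: LEAP$(z,q,a,n)$**, for positive integers $q,a,n$ with $a\ge40q$
>
> 1. Set $m=10q$, and write $t_i=a^{-(3/2)^i}$.
> 2. For $j=1,\dots,m$, obtain $\beta_j$ from $z$ by $a^{q+1}$ steps $\beta\leftarrow\theta z+(1-\theta)T_\theta(\beta)$ with $\theta=(jt_0)^q$.
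> 3. For $i=1,\dots,n$:
>    - let $p$ be the polynomial of degree less than $m$ with $p(jt_{i-1})=\beta_j$ for all $j$;
>    - for $j=1,\dots,m$, set $\beta_j\leftarrow\operatorname{Newton}\big(p(jt_i),\,(jt_i)^q,\,t_{i-1}^m\big)$.
> 4. Return $\hat\beta=\beta_1$ and $\hat\alpha=\alpha_\mu(\beta_1)$, with $\mu=t_n^{q/2}$.

**Theorem 4 (Superlinear rate).** *Let $z$ be regular with constants $(q,r,\rho,D)$. There are $a_0$ and $C$ such that, for all $a\ge a_0$ and $n\ge1$, LEAP uses at most $10q(a^{q+1}+nc_P)$ iterations and*

$$
\|\hat\beta-\beta^*\|+\|\hat\alpha-\alpha^*\|\le C\,a^{-(3/2)^n},
$$

*where $(\beta^*,\alpha^*)$ is the pair (5).*

The proof is in Appendix D. The matrix-free version stores $O(q)$ vectors. LEAP has the better dependence on $\varepsilon$, while SWEEP avoids the factor $c_P$, which is large for images.

### D. Convergence analysis of CONEXTRA

The constants of the path are unknown, so the outer loop shares a growing budget among all parameter choices. Let $\mathcal Z$ be a nonempty finite or countable set of anchors. Fix an enumeration $(z_j,q_j,a_j)_{j\ge1}$ of all triples with $z_j\in\mathcal Z$ and integers $q_j\ge1$, $a_j\ge40q_j$.

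> **Algorithm 3: CONEXTRA**, with SWEEP or LEAP as its routine
>
> For rounds $i=1,2,\dots$:
>
> 1. Run $2^i$ iterations of FISTA on $f_\mu$ from $z_1$, with $\mu=2^{-i}$ and step size $\mu/\ell$.
> 2. For each $j$ with $j(j+1)\le2^i$, find the largest $n\ge1$ for which the iteration count stated in Theorem 3 or 4, plus two, is at most $2^i/(j(j+1))$. If there is one, run the routine on $(z_j,q_j,a_j,n)$ and apply (6).
> 3. Keep the point with the smallest value of $f$ so far, and the smallest gap if gaps are available.

Let $\beta^{[N]}$ be the point kept after a total of $N$ iterations. If gaps are available, the algorithm can stop as soon as the kept gap is at most $\varepsilon$.

**Theorem 5 (Convergence of CONEXTRA).**

(i) *For every problem (1), every minimizer $\beta^\circ$ and every $N\ge8$,*

$$
f(\beta^{[N]})-f^*\le\frac{8\,(2\ell\|z_1-\beta^\circ\|^2+M)}{N}.
$$

*For claims (ii) and (iii), let $g$ and $h$ be subanalytic and let $\mathcal Z$ contain a regular anchor. The latter always holds for $\mathcal Z=\mathbb Q^P$, and holds almost surely for a single anchor drawn from a density. Then there is a constant $C$ with the following properties for all $0<\varepsilon\le1/10$.*

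(ii) *With SWEEP, $f(\beta^{[N]})-f^*\le\varepsilon$ as soon as*

$$
N\ge C\log(1/\varepsilon).
$$

(iii) *With LEAP, $f(\beta^{[N]})-f^*\le\varepsilon$ as soon as*

$$
N\ge C\log\log(1/\varepsilon).
$$

*In both cases the kept gap, if available, is also at most $\varepsilon$.*

(iv) *The order in (iii) is optimal. Let $P=1$, $h=0$ and $A=0$. For every deterministic method that queries $(g,g')$ at successive points $x_1,x_2,\dots$, there is a real-analytic $g$ with $1/2\le g''\le3/2$ such that*

$$
g(x_k)-\min g\ge\tfrac13\cdot4^{-3^{k+1}}\qquad\text{for all }k.
$$

The proof is in Appendix E. Claim (i) is the classical smoothing bound [2], [3]. We include it to show that the guarantee $C/\varepsilon$ of [1] is retained, without uniqueness, outside the subanalytic class. Claims (ii) and (iii) are the improvement. In claim (iv), outputs can be counted among the queries, which at most doubles their number. There is no conflict with [4], since our instance stays fixed as $\varepsilon\to0$.

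The argument is not tied to smoothing.

**Corollary 1.** *Let $T:\mathbb R^P\to\mathbb R^P$ be nonexpansive, with a subanalytic graph and a fixed point. Replace $T_\theta$ by $T$ in Algorithms 1 and 2, and omit the dual variables. For almost every $z$ there are $q$, $a$ and a fixed point of $T$ such that the outputs lie within $O(2^{-n})$ and $O(a^{-(3/2)^n})$ of that point, respectively. Both routines use $O(n)$ evaluations of $T$.*

This applies, for instance, to the Douglas–Rachford map of two semialgebraic maximal monotone operators whose sum has a zero. The proof is in Appendix F.

## IV. Examples

We report no numerical experiments. Two small instances show how the conditions in earlier results can fail. Theorem 5 applies to both.

### A. Least squares with two overlapping groups

Let $y=(1,0,1)$ and

$$
f(\beta)=\tfrac12\|\beta-y\|^2+\|(\beta_1,\beta_2)\|+\|(\beta_2,\beta_3)\|.
$$

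Here $A^\top\alpha=(\alpha_1,\alpha_2+\alpha_3,\alpha_4)$, and the only optimal pair is $\beta^*=0$, $\alpha^*=(1,0,0,1)$. Both groups vanish while both dual blocks lie on the boundary of their balls, so strict complementarity fails.

Now take $\beta=0$ and $\alpha=(\cos u,\sin u,-\sin u,\cos u)$. This pair satisfies the second condition in (2) exactly and the first up to a residual of at most $u^2$. Its distance to the optimal pair is at least $|\sin u|$. Thus metric subregularity fails as well, although $f$ is strongly convex. The guarantees of [5], [6] are of order $\varepsilon^{-1/2}$.

### B. Total variation with a flat loss

Let $p\ge4$ be even. Let $\varphi(x)=x^p$ on $[-1,1]$, continued by its tangent lines, and set

$$
f(\beta)=\varphi(\beta_1)+\varphi(\beta_2)+|\beta_1-\beta_2|.
$$

Near the origin $f(x,x)=2x^p$, so any error-bound exponent satisfies $\chi\le1/p$. The guarantee of [6] is at best of order $\varepsilon^{-1+1/p}$, which approaches that of CONESTA as $p$ grows.

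## V. Conclusion

We have improved the convergence theorem of CONESTA on all subanalytic problems, including the elastic-net and TV models of [1]. The gains are the following.

1. The bound $C/\varepsilon$ becomes $C\log(1/\varepsilon)$, using only proximal gradient steps and a fixed number of stored vectors.
2. With finite-difference corrections it becomes $C\log\log(1/\varepsilon)$, which is the optimal order for deterministic methods.
3. Uniqueness is no longer assumed, and no growth or nondegeneracy condition takes its place.
4. The dual variables converge at the same rates, so a rigorous stopping rule remains available.

These results concern the dependence on $\varepsilon$ for a fixed problem. We have not bounded the constants of the path in terms of the data, and they may be very large. We therefore claim no speed-up at the moderate precisions used in imaging. Estimating these constants during the run is the natural next problem.

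## Appendix: Proofs

### A. Proof of Theorem 1

We call a set or map *definable* if it is globally subanalytic. Semialgebraic sets and bounded subanalytic sets are definable. So is every set described from definable ones by a first-order formula [26]. We use the following form of Puiseux's theorem with parameters.

**Fact (Pawłucki [27]; see also [28]).** *Let $U\subset\mathbb R^P$ be an open ball and let $u:U\times(0,1/4]\to\mathbb R^d$ be bounded and definable. There are an integer $q\ge1$ and a definable set $E\subset U$ of dimension less than $P$ with the following property. For every $z\in U\setminus E$, the map $(\zeta,t)\mapsto u(\zeta,t^q)$ agrees, for $t>0$ and $(\zeta,t)$ near $(z,0)$, with a convergent power series in $(\zeta-z,t)$.*

The theorem is often stated for analytic $u$. This is no restriction. By analytic cell decomposition [26], $u$ is analytic on sets $\{\zeta\in U',\ 0<\theta<\omega(\zeta)\}$, where $\omega>0$ is analytic and finitely many open cells $U'$ cover $U$ up to a set of smaller dimension. One then rescales $\theta$ by $\omega(\zeta)$.

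*Boundedness.* Fix a minimizer $\beta^\circ$, and write $b=b(z,\theta)$ and $y=T_\theta(b)$. By (4),

$$
\frac{b-y}{\tau}=\frac{\ell\mu}{1-\theta}(z-b). \tag{7}
$$

The proximal gradient inequality [3, Lemma 2.3] gives $f_\mu(y)\le f_\mu(\beta^\circ)+\tau^{-1}\langle b-y,b-\beta^\circ\rangle$. Together with (3), this yields

$$
0\le f(y)-f^*\le\mu M+\frac{\ell\mu}{1-\theta}\langle z-b,b-\beta^\circ\rangle. \tag{8}
$$

Thus $\langle b-z,b-\beta^\circ\rangle\le M/\ell$, and so $\|b-\beta^\circ\|\le\|z-\beta^\circ\|+\sqrt{M/\ell}$.

Let $z$ range over a ball $U$, with $\theta\le1/4$. Then $b$ and $y=(b-\theta z)/(1-\theta)$ are bounded. By (8), so are $f(y)$ and $h(y)$. Choose $c$ strictly larger than these bounds on $\|b\|$, $\|y\|$ and $|h(y)|$.

*Definability.* The restriction of $g$ to the open ball of radius $c$ is definable, hence so is its gradient. The set

$$
\Gamma=\{(x,h(x)):\ \|x\|<c,\ |h(x)|<c\}
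$$

is also definable. If $(y,h(y))\in\Gamma$, then $v\in\partial h(y)$ is equivalent to

$$
h(x)\ge h(y)+\langle v,x-y\rangle\quad\text{for all }(x,h(x))\in\Gamma .
$$

Indeed, a closed convex function is continuous on each segment in its domain. An initial piece of any such segment starting at $y$ therefore lifts to $\Gamma$, and convexity extends the inequality to the whole segment.

The pair $(b,y)$ is characterized by

$$
b=\theta z+(1-\theta)y,\qquad \frac{b-y}{\tau}-\nabla g(b)-A^\top\alpha_\mu(b)\in\partial h(y). \tag{9}
$$

The map $(b,\theta)\mapsto\alpha_\mu(b)$ is semialgebraic. Hence (9), together with the bounds by $c$, is a first-order condition on definable sets. It follows that $(z,\theta)\mapsto(b(z,\theta),\alpha(z,\theta))$ is bounded and definable on $U\times(0,1/4]$.

*Regular anchors.* By the Fact, almost every $z\in U$ is regular: the power series defines $B$ and $\Lambda$, and we take $r,\rho$ small and $D$ large. Countably many balls cover $\mathbb R^P$. If $z$ is regular with constants $(q,r,\rho,D)$, every anchor within distance $r$ is regular with constants $(q,r/2,\rho,D+r)$. This proves openness.

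*The endpoint.* Let $z$ be regular and let $\theta\to0$. Then $b$ and $y$ tend to $\beta^*$, $\alpha_\mu(b)$ tends to $\alpha^*\in K$, and (7) tends to zero. Since $\partial h$ has a closed graph, (9) gives the first condition in (2). The second follows from

$$
s(b)\ge\langle\alpha_\mu(b),Ab\rangle\ge s_\mu(b)\ge s(b)-\mu M.\qquad\blacksquare
$$

### B. Proof of Theorem 2

By (6), $\xi\in\nabla g(\bar\beta)+\partial h(\bar\beta)+A^\top\bar\alpha$. Let $\lambda\ge0$ be a strong convexity modulus of $g$. For every $\beta$,

$$
f(\beta)\ge g(\beta)+h(\beta)+\langle\bar\alpha,A\beta\rangle
\ge f(\bar\beta)-\delta+\langle\xi,\beta-\bar\beta\rangle+\frac\lambda2\|\beta-\bar\beta\|^2. \tag{10}
$$

Both gap bounds follow by taking $\beta$ to be a minimizer.

The map $(\hat\beta,\hat\alpha)\mapsto(\bar\beta,\bar\alpha)$ is Lipschitz, and by (2) it fixes $(\beta^*,\alpha^*)$. The residuals $\xi$ and $\delta$ are Lipschitz functions of $(\hat\beta,\hat\alpha)$ on bounded sets, and they vanish at that pair. Hence $\|\bar\beta-\beta^*\|$, $\|\xi\|$, $\delta$ and the gap are $O(d)$. Finally, (10) with $\beta=\beta^*$ gives $f(\bar\beta)-f^*\le\delta+\|\xi\|\,\|\bar\beta-\beta^*\|=O(d)$. $\blacksquare$

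### C. Proof of Theorem 3

For $S\ge2$ and $|t|\le1$, define with the principal branch

$$
\phi(t)=t\,(1+t^q/S)^{-1/q}.
$$

If $t>0$ and $t^q=S/k$, then $\phi(t)^q=S/(k+1)$. Thus $\phi$ advances the schedule by one step. The Taylor coefficients of $(1+w)^{-1/q}$ have modulus at most one, so

$$
|\phi(t)-t|\le2|t|^{q+1}/S. \tag{11}
$$

**Lemma 1 (An almost invariant curve).** *Let $z$ be regular with constants $(q,r,\rho,D)$. Let $\nu\ge1$ be an integer and let $S\ge16\nu D/r$. There are holomorphic maps $W,V$ on a disc centered at $0$, of radius greater than $\rho$, such that*

$$
\|W-z\|\le D,\qquad\|V\|\le D,\qquad W(0)=\beta^*,\qquad V(0)=\alpha^*.
$$

*Moreover, for real $0<t<\rho$ and $\theta=t^q$, we have $V(t)=\alpha_{\sqrt\theta}(W(t))$ and*

$$
\big\|\theta z+(1-\theta)T_\theta(W(t))-W(\phi(t))\big\|\le\theta\,r\,2^{-\nu}. \tag{12}
$$

*Proof.* Put $\eta=\rho/(2\nu)$ and $\rho_j=2\rho-2j\eta$ for $0\le j\le\nu$, so that $\rho_\nu=\rho$. Write $\|\cdot\|_j$ for the supremum norm on the open disc of radius $\rho_j$. For a bounded holomorphic map $Y$ on that disc, with $j<\nu$, set

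$$
(\Delta Y)(t)=\frac{Y(t)-Y(\phi(t))}{t^q},\qquad 0<|t|<\rho_{j+1}.
$$

By (11), $|\phi(t)-t|\le4\rho/S\le\eta$. The segment from $t$ to $\phi(t)$ therefore lies in the disc of radius $\rho_j-\eta$, where Cauchy's estimate gives $\|Y'\|\le\|Y\|_j/\eta$. Using (11) again,

$$
\|\Delta Y(t)\|\le\frac{2|t|}{S\eta}\|Y\|_j .
$$

So $\Delta Y$ extends holomorphically to $0$, with

$$
\Delta Y(0)=0,\qquad \|\Delta Y\|_{j+1}\le\frac{8\nu}{S}\|Y\|_j\le\frac{r}{2D}\|Y\|_j. \tag{13}
$$

The operator $\Delta$ is linear and annihilates constants. Cauchy's estimate also shows that $B(\cdot,t)$ is $(D/r)$-Lipschitz on the ball $\|\zeta-z\|\le r$.

We now define moving anchors $Z_j$, each on the disc of radius $\rho_j$, by

$$
Z_0\equiv z,\qquad W_j(t)=B(Z_j(t),t),\qquad Z_{j+1}=z+\Delta W_j .
$$

By (13), $\|Z_1-Z_0\|_1\le\frac r{2D}\|W_0-z\|_0\le r/2$. As long as $Z_{j-1}$ and $Z_j$ stay within distance $r$ of $z$,

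$$
\|Z_{j+1}-Z_j\|_{j+1}\le\frac r{2D}\|W_j-W_{j-1}\|_j\le\frac12\|Z_j-Z_{j-1}\|_j .
$$

By induction, $\|Z_j-Z_{j-1}\|_j\le r2^{-j}$ and $\|Z_j-z\|_j<r$ for $1\le j\le\nu$, so the construction is well defined. Also $Z_j(0)=z$. Each $Z_j$ is real for real $t>0$, because $0<\phi(t)<t$ there and $B$ is real at real points with $t>0$.

Take $W=W_{\nu-1}$ and $V(t)=\Lambda(Z_{\nu-1}(t),t)$. The bounds and the values at $0$ follow at once. For real $0<t<\rho$, we have $W(t)=b(Z_{\nu-1}(t),\theta)$. This gives $V(t)=\alpha_{\sqrt\theta}(W(t))$ and, by (4),

$$
(1-\theta)T_\theta(W(t))=W(t)-\theta Z_{\nu-1}(t).
$$

The vector in (12) therefore equals

$$
\theta\big(z+\Delta W(t)-Z_{\nu-1}(t)\big)=\theta\big(Z_\nu(t)-Z_{\nu-1}(t)\big),
$$

whose norm is at most $\theta r2^{-\nu}$. $\square$

Apply the lemma with $S=an$ and $\nu=n\lceil\log_2(88q)\rceil$, as the hypothesis on $a$ allows. For $k\ge a^2n$, put $t_k=\theta_k^{1/q}$. Then $t_k\le a^{-1/q}\le\rho/3$ and $t_{k+1}=\phi(t_k)$.

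*Tracking.* Let $e_k=\|\beta^k-W(t_k)\|$. Then $e_{a^2n}\le D$. Nonexpansiveness and (12) give

$$
e_{k+1}\le(1-\theta_k)e_k+\theta_kr2^{-\nu}.
$$

For $k\ge2a^2n$, we have $\prod_{i=a^2n}^{k-1}(1-S/i)\le(a^2n/k)^S\le2^{-S}\le2^{-\nu}$. Hence, at every sampled index,

$$
e_{k_j}\le(D+r)2^{-\nu}\le2D\,(88q)^{-n}.
$$

*Size of the weights.* The weights satisfy $w_j=\prod_{i\ne j}t_{k_i}/(t_{k_i}-t_{k_j})$. They are thus the Lagrange weights for evaluation at $0$, and they sum to one. By the mean value theorem on $[n,2n]$,

$$
\Big|1-\Big(\frac{n+i}{n+j}\Big)^{1/q}\Big|\ge\frac{|i-j|}{2qn}.
$$

Therefore

$$
\sum_{j=0}^n|w_j|\le\sum_{j=0}^n\frac{(2qn)^n}{j!\,(n-j)!}=\frac{(4qn)^n}{n!}\le(11q)^n, \tag{14}
$$

and

$$
\sum_j|w_j|\,e_{k_j}\le2D\,8^{-n}\le D\,2^{-n-1}. \tag{15}
$$

*Extrapolation.* Hermite's formula for the interpolation error reads

$$
W(0)-\sum_jw_jW(t_{k_j})=\frac1{2\pi\mathrm i}\oint_{|u|=\rho}\frac{W(u)-z}{u}\prod_{j=0}^n\frac{-t_{k_j}}{u-t_{k_j}}\,du .
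$$

Each factor in the product has modulus at most $1/2$, so the right side has norm at most $D2^{-n-1}$. Adding (15) gives $\|\hat\beta-\beta^*\|\le D2^{-n}$.

The same interpolation bound holds for $V$. The map $\alpha_\mu$ is $(\|A\|/\mu)$-Lipschitz, and $\mu\ge1/(2\sqrt a)$ during the run. Hence

$$
\|\hat\alpha-\alpha^*\|\le D2^{-n-1}+2\sqrt a\,\|A\|\,D2^{-n-1},
$$

which implies the second bound. $\blacksquare$

### D. Proof of Theorem 4

The constants below depend on the problem and on $z$, but not on $a$ or $n$.

*One Newton step.* Let $0<\theta\le\rho^q$ and $b=b(z,\theta)$. Nonexpansiveness of $T_\theta$ gives

$$
\|x-x'\|\le\|F_\theta(x)-F_\theta(x')\|\le\frac2\theta\|x-x'\|. \tag{16}
$$

The map $F_\theta$ is the inverse of $b(\cdot,\theta)$. It sends the open ball $\mathcal B$ of radius $r\theta/2$ about $b$ into the open ball of radius $r$ about $z$. On the latter ball, $b(\cdot,\theta)=B(\cdot,\theta^{1/q})$ is analytic. Its derivative is invertible by (16), and is $C_0$-Lipschitz uniformly in $\theta$ by Cauchy's estimates.

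It follows that $F_\theta$ is differentiable on $\mathcal B$, with

$$
F_\theta'(x)=\big[\partial_\zeta b(F_\theta(x),\theta)\big]^{-1},\qquad\|F_\theta'(x)\|\le2/\theta,\qquad\|F_\theta'(x)^{-1}\|\le1 .
$$

The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ and (16) show that $F_\theta'$ is $H$-Lipschitz on $\mathcal B$, where $H=8C_0\theta^{-3}$.

Let $e=\|x-b\|$, and suppose that

$$
e+\sigma<r\theta/2,\qquad \sqrt P\,H\sigma\le1. \tag{17}
$$

Then $\|J-F_\theta'(x)\|\le\sqrt PH\sigma/2\le1/2$. So $J$ is invertible and $\|J^{-1}\|\le2$. The Newton point $x^+$ satisfies

$$
J(x^+-b)=\big(J-F_\theta'(x)\big)(x-b)+\big(F_\theta(b)-F_\theta(x)-F_\theta'(x)(b-x)\big),
$$

and hence

$$
\|x^+-b\|\le He\,(\sqrt P\sigma+e). \tag{18}
$$

*Induction over the stages.* Take $a\ge m/\rho$, so that all nodes lie in $(0,\rho]$. We claim that, for $a$ large enough, after stage $i$,

$$
\|\beta_j-B(z,jt_i)\|\le t_i^m,\qquad j=1,\dots,m. \tag{19}
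$$

For $i=0$, contraction bounds the error by $D(1-a^{-q})^{a^{q+1}}\le D\exp(-a)$. This is at most $a^{-m}$ for large $a$.

Assume (19) at stage $i-1$, and put $t=t_{i-1}\le1/a$. Let $\pi$ be the Taylor polynomial of $B(z,\cdot)$ at $0$ of degree $m-1$. On $[0,mt]$ it differs from $B(z,\cdot)$ by $O(t^m)$. So $p-\pi$ is $O(t^m)$ at the nodes $t,2t,\dots,mt$. The Lagrange polynomials of these nodes are bounded on $[0,mt]$ independently of $t$, so $p-\pi$ is $O(t^m)$ on the whole interval. Each predictor $x=p(jt_i)$ therefore has error $e\le C_1t^{10q}$.

For the Newton step, $\theta=(jt_i)^q\ge t^{3q/2}$, $\sigma=t^{10q}$ and $H\le8C_0t^{-9q/2}$. Thus (17) holds for large $a$, and (18) bounds the new error by

$$
C_2\,t^{20q-9q/2}=C_2\,t^{q/2}\,t_i^m .
$$

This is at most $t_i^m$ once $a^{q/2}\ge C_2$, which proves (19).

*The output.* The maps $B(z,\cdot)$ and $\Lambda(z,\cdot)$ are Lipschitz on $[0,\rho]$. By (19),

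$$
\|\hat\beta-\beta^*\|\le t_n^m+O(t_n),\qquad\|\hat\alpha-\alpha^*\|\le\|A\|\,t_n^{m-q/2}+O(t_n).
$$

Both are $O(t_n)$. The iteration count follows directly from Algorithm 2. $\blacksquare$

### E. Proof of Theorem 5

Since $\sum_j1/(j(j+1))=1$, round $i$ uses at most $2^{i+1}$ iterations. The first $i$ rounds use fewer than $2^{i+2}$. After $N\ge8$ iterations, some round with $2^i>N/8$ is therefore complete.

*Claim (i).* After $k$ steps of size $\tau$ from $z_1$, FISTA satisfies

$$
f_\mu(\beta^k)-f_\mu(\beta)\le\frac{2\|z_1-\beta\|^2}{\tau k^2}
$$

for every comparison point $\beta$; see the proof of [3, Theorem 4.4], and [6, Theorem 2]. Take $\beta=\beta^\circ$, $k=2^i$, $\mu=2^{-i}$ and $\tau=\mu/\ell$. By (3), the error in $f$ is at most $(2\ell\|z_1-\beta^\circ\|^2+M)2^{-i}$.

*Claims (ii) and (iii).* By Theorem 1, the regular anchors form an open set of full measure, which is therefore dense. This justifies both choices of $\mathcal Z$.

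Fix an index $j$ whose triple satisfies the hypotheses of Theorem 3 or Theorem 4, according to the routine. The iteration count for this triple is an affine function of $n$. For all large $N$, a run with this triple and with $n\ge cN$ has thus been completed, where $c>0$ does not depend on $N$.

By Theorem 2, its error in $f$ and its gap are $O(2^{-cN})$ for SWEEP and $O\big(a_j^{-(3/2)^{cN}}\big)$ for LEAP. The kept point and the kept gap are at least as good. Solving for $N$ proves both claims.

*Claim (iv).* We construct $g$ while answering the queries:

$$
g(x)=\frac{x^2}2+\sum_{k\ge1}\omega_k8^{-k}\pi_k(x),\qquad
\pi_k(x)=\tanh(x-x_k)\prod_{i<k}\tanh^2(x-x_i),
$$

with signs $\omega_k\in\{-1,1\}$. Terms of index greater than $k$ vanish to second order at $x_k$. The answer to the $k$th query thus depends only on the first $k$ terms. Once $x_k$ is known, choose $\omega_k$ so that the new term does not cancel the earlier contributions to $g'(x_k)$. Then

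$$
|g'(x_k)|\ge8^{-k}\prod_{i<k}\tanh^2(x_k-x_i). \tag{20}
$$

On the strip $|\operatorname{Im}x|\le\pi/4$ we have $|\tanh x|\le1$. The series converges uniformly there and is bounded by $1/7$. By Cauchy's estimate, its second derivative on $\mathbb R$ is at most $\frac27(4/\pi)^2<\frac12$ in absolute value. So $g$ is real-analytic and $1/2\le g''\le3/2$.

Let $v_k=\min\{1,|g'(x_k)|\}$. If $|x_k-x_i|\le v_i/3$ for some $i<k$, then $v_k\ge v_i/2$. Otherwise $|\tanh(x_k-x_i)|\ge v_i/4$ for all $i<k$, and (20) applies. In both cases,

$$
v_k\ge8^{-k}\prod_{i<k}(v_i/4)^2 .
$$

The numbers $Y_k=\log_2(1/v_k)+7/2$ therefore satisfy $Y_k\le13/2+2\sum_{i<k}Y_i$. By induction, $Y_k\le\frac{13}2\,3^{k-1}\le3^{k+1}$. Finally, $g''\le3/2$ implies $g(x_k)-\min g\ge v_k^2/3$, which proves the claim. $\blacksquare$

### F. Proof of Corollary 1

Let $\beta^\circ$ be a fixed point of $T$. Equation (4) gives $\|b(z,\theta)-\beta^\circ\|\le\|z-\beta^\circ\|$. The restriction of $T$ to a ball is definable, so $b$ is bounded and definable on $U\times(0,1/4]$ for every ball $U$. The Fact provides the map $B$ for almost every $z$. Letting $\theta\to0$ in (4) shows that $B(z,0)$ is a fixed point of $T$. The primal parts of Appendices C and D use only nonexpansiveness, equation (4) and the map $B$, so they apply unchanged. $\blacksquare$
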